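# The Price of Strong Importance-Weighting Stability in Graph and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackbox reductions to best-of-both-worlds regret run a base algorithm whose feedback arrives only with some probability. Dann, Wei and Zimmert (2023) call such an algorithm *strongly importance-weighting stable* if this probability may depend on the action, and the regret scales with the inverse probabilities of the actions actually played. We determine the best constant in this requirement, up to logarithmic factors, for every feedback graph with self-loops and every finite policy class. When the probabilities in a round differ by at most a factor $\kappa$, the constant for a graph is the size of its largest induced acyclic subgraph of depth at most $\kappa$. It equals the independence number at $\kappa=1$ and can grow to the number of actions. This follows from a general theorem that covers arbitrary sets of probability vectors with bounded ratio. The matching algorithm is follow-the-regularized-leader with a new combinatorial regularizer. We also show that combining strong stability with a second-order bound makes side observations useless, even under full information.

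## 1 Introduction

A best-of-both-worlds algorithm has near-optimal regret against both stochastic and adversarial losses (Bubeck and Slivkins, 2012; Wei and Luo, 2018; Zimmert and Seldin, 2019). Dann, Wei and Zimmert (2023), henceforth DWZ, obtain such algorithms by reduction. Their base algorithm must be *importance-weighting (iw) stable*: if feedback arrives in round $t$ with probability $q_t$, its regret should be about $\sqrt{c_1\sum_t 1/q_t}$. The final bounds, $\sqrt{c_1T}$ and $c_1\log(T)/\Delta$ for gap $\Delta$, inherit the constant $c_1$.

That reduction deletes a candidate action from the base algorithm's action set. To avoid the deletion, DWZ introduce *strong* iw-stability. The probability $q_t(x)$ now depends on the action $x$, and the target is $\sqrt{c_1\sum_t 1/q_t(A_t)}$, where $A_t$ is the action played. They give examples for multi-armed and linear bandits, and they use a data-dependent version for MDPs. For graph and contextual bandits they prove only ordinary stability, with constants polylogarithmic in the number $N$ of actions or policies. The only strongly stable option there has been to ignore the structure and pay $N\log T$.

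We determine how far this can be improved. 1) We introduce the *ladder number* of a family of graphs and feedback probabilities, and prove that it is the optimal $c_1$ up to logarithmic factors. 2) We evaluate it for probabilities of bounded ratio, which gives the whole transition from ordinary to strong stability. Strong stability is nearly free on every fixed undirected graph, but costs $N\log T$ on a tournament and on a policy class with two arms. 3) We show that the ladder number also gives the minimax regret against comparators whose own feedback is rarely missing. 4) We prove that strong stability with a second-order bound costs $\Theta(N\log T)$ on every graph.

| Requirement | General graph | Transitive tournament | Point policies, $K$ arms | Source |
|---|---|---|---|---|
| iw-stable | $\alpha$ | $1$ | $K$ | DWZ |
| Probabilities within a factor $\kappa$ | $\alpha_\kappa\log(2\kappa)$ | $\min\{\kappa,N\}\log(2\kappa)$ | $\min\{K\kappa,N\}\log(2\kappa)$ | Theorem 8 |
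| Strongly iw-stable | $\mathrm{mas}\cdot\log T$ | $N\log T$ | $N\log T$ | Corollary 9 |
| Strongly iw-stable, second order | $N\log T$ | $N\log T$ | not studied | Theorem 11 |

*Table 1: The optimal $c_1$, up to factors polylogarithmic in $N$ alone. Here $\alpha$ is the independence number, and $\mathrm{mas}$ is the size of the largest induced acyclic subgraph. The parameter $\alpha_\kappa$ and the two examples are defined in Section 5. The lower bounds in the two middle rows assume that the graph parameter is at least 2.*

## 2 Related Work

Stability under importance weighting originates with Corral (Agarwal et al., 2017). We know of no earlier lower bound for strong iw-stability, and of no strongly stable algorithm for general feedback graphs or policy classes that benefits from their structure. Esposito et al. (2022) study graphs whose edges appear with fixed probabilities. Their bounds use a weighted independence number and do not adapt to the actions played. The parameter $\mathrm{mas}$ appears in the upper bounds of Alon et al. (2013), although the minimax regret is governed by $\alpha$ (Alon et al., 2015). For first-order regret, Lee et al. (2020) obtained the clique partition number, and Zhang et al. (2026) improved it to $\alpha$.

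The closest lower bounds concern contextual bandits with loss predictors (Wei et al., 2020) and with small variance (Jia et al., 2024). The latter shows, in the realizable setting, that bounds involving the variance of the played actions must depend on the eluder dimension. We borrow from both the idea of hiding a good policy in one of many contexts. Neither treats feedback graphs or the intermediate regimes that we characterize.

Our proofs also use the geometrically growing test windows of Auer and Chiang (2016), the loss corrections of Steinhardt and Liang (2014) and Wei and Luo (2018), and the Tsallis exponent near 1 from Zimmert and Lattimore (2019) and DWZ. Using a dimension of the remaining problem as a potential goes back to Littlestone (1988).

## 3 Preliminaries

The action set $\mathcal X$ has $N\ge2$ elements. All graphs are directed graphs on $\mathcal X$ that contain every self-loop. We write $j\to i$, and say that $j$ *observes* $i$, if $(j,i)$ is an edge. A set is *independent* if none of its members observes another. An *instance* is a pair $(G,q)$ of a graph and a vector of *weights* $q\in(0,1]^{\mathcal X}$. Its *ratio* is $\max_x q(x)/\min_x q(x)$.

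The learner knows a nonempty family $\mathcal F$ of instances. In round $t$, the environment announces $(G_t,q_t)\in\mathcal F$ and secretly fixes $\ell_t\in[0,2]^{\mathcal X}$. Both may depend on the past. (This is the loss range $[-1,1]$ of DWZ, shifted by one.) The learner then plays $A_t$. With probability $q_t(A_t)$ it sees $\ell_{t,i}$ for every $i$ that $A_t$ observes in $G_t$, and we set $\mathsf{upd}_t=1$. Otherwise it sees nothing and $\mathsf{upd}_t=0$.

A stopping time $\tau$ is a random time for which the event $\{t\le\tau\}$ is determined before $A_t$ is drawn. We write
$$\mathrm{Reg}_\tau(u)=\mathbb E\Big[\sum_{t=1}^{\tau}(\ell_{t,A_t}-\ell_{t,u})\Big],\qquad W_t=\sum_{s=1}^t\frac1{q_s(A_s)},\qquad \underline q_t=\min_{s\le t}\min_x q_s(x).$$

**Definition 1 (stability on a family).** An algorithm is *$(c_1,c_2)$-stable on $\mathcal F$ with horizon $T$* if, for every environment, every $u\in\mathcal X$ and every stopping time $\tau\le T$,
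$$\mathrm{Reg}_\tau(u)\le \mathbb E\Big[\sqrt{c_1W_\tau}+\frac{c_2}{\underline q_\tau}\Big].$$
Let $c^\star(\mathcal F)$ be the infimum of all $c_1$ for which there is a $c_2$ such that every horizon admits a $(c_1,c_2)$-stable algorithm.

For a set of graphs $\mathcal G$ and an integer $\kappa\ge1$, let $\mathcal F_\kappa(\mathcal G)$ consist of all instances with $G\in\mathcal G$ and ratio at most $\kappa$. Stability on $\mathcal F_1(\mathcal G)$ is iw-stability (DWZ, Definition 8). Stability on $\mathcal F_\infty(\mathcal G)$, where the ratio is unrestricted, is strong iw-stability (DWZ, Definition 24).

In contextual bandits, $\mathcal X$ is a class of policies that map contexts to $K$ arms. A context splits $\mathcal X$ into cliques according to the recommended arm. We call a family *tied* if its graphs are disjoint unions of cliques, and weights and losses are required to be constant on each clique. In the tied model, $\mathcal F_\kappa(\mathcal G)$ contains only such weights. Every result except Theorem 11 holds for both ordinary and tied families, because our algorithm ignores ties and our hard environments respect them.

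## 4 Main Techniques

### 4.1 The ladder number

**Definition 2 (ladder).** A *rung* is a triple $(G,q,I)$, where $(G,q)\in\mathcal F$ and $I$ is a nonempty independent set of $G$. Its *level* is $\max_{i\in I}q(i)$. A sequence of rungs $(G_s,q_s,I_s)_{s\le m}$ with levels $\theta_s$ is a *ladder* if, for every $s'\le m$ and $j\in I_{s'}$:

- **(L1)** for each $s<s'$, action $j$ observes no member of $I_s$ in $G_s$;
- **(L2)** $\sum_{s<s'}\theta_s/q_s(j)<1$.

The *size* of the ladder is $\sum_s|I_s|$. The *ladder number* $\Lambda=\Lambda(\mathcal F)$ is the largest size of a ladder.

By (L1) and the self-loops, the sets $I_s$ are disjoint, so $\Lambda\le N$. Condition (L2) says that actions on later rungs receive feedback much more reliably than those on the current rung.

**Theorem 3.** *If all instances of $\mathcal F$ have ratio at most $\kappa$, then*
$$2^{-18}(\Lambda-1)\ \le\ c^\star(\mathcal F)\ \le\ O\big(\Lambda\log^3(N)\log(N\kappa)\log(2\kappa)\big).$$

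The next two subsections describe the two directions. Their proofs are in Appendices A and B.

### 4.2 Lower bound: Stability → Comparator-Dependent Regret

Stability charges the learner for the weights of its own actions. A loss correction moves this charge to the comparator.

**Lemma 4.** *Suppose that there is a $(c_1,c_2)$-stable algorithm on $\mathcal F$ with horizon $T$, and let $0<\eta\le\underline q$. Then there is an algorithm for losses in $[0,1]$ with the following guarantee. On every fixed sequence of instances from $\mathcal F$ with weights at least $\underline q$, for all $u$ and all deterministic $n\le T$,*
$$\mathrm{Reg}_n(u)\le\frac{c_1}{4\eta}+\frac{c_2}{\underline q}+\eta\sum_{t=1}^n\frac1{q_t(u)}.\tag{1}$$

**Ideas of the lower bound.** The environment devotes one stage to each rung. In stage $s$, each $i\in I_s$ is worse than a baseline by $\varepsilon/q_s(i)$, and the other observers of $I_s$ are much worse. By (L1), members of later rungs can stay at the baseline. By (L2), they accumulate little in the last term of (1).

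So when an action's stage begins, the learner must still compete with it, and has to test whether it is in fact better than the baseline. One test costs regret of order $1/\varepsilon$, whatever the weight. Different actions cannot share a test at a comparable cost. The total is of order $\Lambda/\varepsilon$, which (1) permits only if $c_1$ is of order $\Lambda$ or more.

### 4.3 Upper bound: Ladder Number → Stability

The regularizer is built from the ladder number of a partly used-up problem.

**Definition 5 (residual ladder number).** For $w\in[0,1]^{\mathcal X}$, let $\Gamma(w)$ be the largest size of a ladder in which every $j\in I_{s'}$ satisfies
$$w_j+\sum_{s<s'}\theta_s/q_s(j)<1.$$
The empty ladder is allowed, so $0\le\Gamma(w)\le\Gamma(0)=\Lambda$.

Let $\beta=1/(2+\ln N)$, $\lambda=2e/\beta$, $L=\lceil\log_2(N\kappa)\rceil$ and $R=\{2,4,\dots,2^L\}$. Define the truncated Tsallis entropy
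$$\phi(x)=\frac{x^{1-\beta}}{\beta(1-\beta)}-\frac x\beta\quad(0\le x\le1),\qquad \phi(x)=\phi(1)\quad(x\ge1).$$
For a distribution $p$ on $\mathcal X$, let
$$\Phi_\rho(p)=\min_{w\in[0,1]^{\mathcal X}}\Big\{2\lambda\Gamma(w)+\sum_jw_j\phi(\rho p_j)\Big\},\qquad \Phi(p)=\sum_j\phi(p_j)+\sum_{\rho\in R}\Phi_\rho(p).\tag{2}$$
Each $\Phi_\rho$ is a minimum of concave functions, so $\Phi$ is concave.

Let $\zeta=4$ if $\mathcal F=\mathcal F_\kappa(\mathcal G)$ for some $\mathcal G$, and let $\zeta=\log_2(2\kappa)$ otherwise. Set
$$D=2\lambda\Lambda(L+1),\qquad H=5+16\beta^{-1}(\log_2N+3)\,\zeta.$$

> **Algorithm 1 (Ladder-FTRL).** For $t=1,2,\dots$:
>
> 1. Receive $(G_t,q_t)$ and set $\eta_t=\sqrt{D/\big(4H(W_{t-1}+1/\underline q_t)\big)}$.
> 2. Let $p_t$ minimize $\langle p,\sum_{s<t}\widehat\ell_s\rangle-\Phi(p)/\eta_t$ over distributions $p$. Play $A_t\sim p_t$.
> 3. Set $\widehat\ell_{t,i}=\mathsf{upd}_t\,\mathbb I\{A_t\to i\}\,\ell_{t,i}/Q_{t,i}$, where $Q_{t,i}=\sum_{j\to i}p_{t,j}\,q_t(j)$.

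**Theorem 6.** *If all instances of $\mathcal F$ have ratio at most $\kappa$, then Algorithm 1 is $(c_1,\sqrt{c_1})$-stable on $\mathcal F$ for every horizon, with*
$$c_1=16DH=O\big(\Lambda\,\zeta\log^3(N)\log(N\kappa)\big).$$

**Ideas of the upper bound.** A poorly observed action needs extra curvature in the regularizer. The term $\phi(\rho p_i)$ supplies curvature of about $\rho/p_i$. Giving it to all actions would make the range of the regularizer linear in $N$. The minimization in (2) selects which actions receive it, and the choice $w=0$ caps the range at $2\lambda\Lambda$.

Suppose that a large independent set of poorly observed actions were left out. That set could serve as a new first rung. Giving curvature to it and to its observers would then lower $2\lambda\Gamma$ by more than it raises the entropy term, contradicting minimality. So the actions left out have small independence number, and this controls the variance of the estimates.

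## 5 Case Study: Graph and Contextual Bandits

The proofs for this section are in Appendix C.

### 5.1 Weights of bounded ratio

**Definition 7 (depth-$k$ acyclic number).** Consider sequences $(G_s,I_s)_{s\le m}$ with $m\le k$ and $G_s\in\mathcal G$, in which each $I_s$ is independent in $G_s$ and (L1) holds. Let $\alpha_k=\alpha_k(\mathcal G)$ be the largest value of $\sum_s|I_s|$.

For a single graph, ignoring loops, $\alpha_k$ is the size of the largest induced acyclic subgraph that has no directed path on more than $k$ vertices. Thus $\alpha_1=\alpha$ and $\alpha_\infty=\alpha_N=\mathrm{mas}$.

**Theorem 8.** *We have $\Lambda(\mathcal F_\kappa(\mathcal G))=\alpha_\kappa$. If $\alpha_\kappa\ge2$, then*
$$\Omega\big(\alpha_\kappa\log(2+\kappa/N)\big)\ \le\ c^\star(\mathcal F_\kappa(\mathcal G))\ \le\ O\big(\alpha_\kappa\log^3(N)\log(N\kappa)\big).$$

The two sides differ by a factor $O(\log^4N)$, uniformly in $\kappa$. The following examples show the range of behavior.

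- **Undirected graphs.** Here $\alpha_k=\alpha$ for all $k$. Action-dependent weights cost only logarithmic factors.
- **Transitive tournament.** If $j\to i$ exactly when $j\le i$, then $\alpha_k=\min\{k,N\}$. This is the graph of one-sided feedback.
- **Partial orders.** If the graph is a partial order, then $\alpha_k$ is the size of the largest union of $k$ antichains, studied by Greene and Kleitman (1976). Disjoint chains of lengths $n_1,\dots,n_a$ give $\alpha_k=\sum_r\min\{k,n_r\}$. Hence $\alpha$ and $\mathrm{mas}$ do not determine the transition.
- **Point policies.** Take $n$ contexts and arms $0,\dots,K-1$. The class consists of all policies that play arm 0 on all but at most one context, so $N=(K-1)n+1$. Every rung except the last uses at most $K-1$ arms, and one rung per context attains this. Hence $\alpha_k=(K-1)\min\{k,n\}+1$.

For any class with two arms, $\alpha_\infty-1$ is the policy eluder dimension of Foster et al. (2021), maximized over the base policy in the class.

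### 5.2 Unrestricted weights

**Corollary 9.** *Let $T$ exceed an absolute constant, and assume $N\le T^{1/12}$ and $\alpha_\infty\ge2$. Every strongly iw-stable algorithm with horizon $T$ and $c_2\le T^{1/12}$ has*
$$c_1=\Omega(\alpha_\infty\log T).$$
*Conversely, there is a strongly iw-stable algorithm with $c_1=O(\alpha_\infty\log^3(N)\log T)$ and $c_2=\sqrt{c_1}+2$.*

In particular, no horizon-free constants exist, even for the two-armed bandit.

Theorems 25 and 6 of DWZ turn strong stability into a stochastic regret bound of order $c_1\log(T)/\Delta$. By Corollary 9, this expression is $\Omega(\alpha_\infty\log^2(T)/\Delta)$ for every base algorithm. For point policies with two arms it is $\Omega(N\log^2(T)/\Delta)$, whereas their reduction with deletion gives $O(\log(N)\log(T)/\Delta)$. This limits what can be certified from strong stability. It is not a lower bound on best-of-both-worlds regret itself.

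## 6 More Consequences

The proofs for this section are in Appendix D.

### 6.1 Competing with well-observed actions

The ladder number also answers a minimax question that does not mention stability. Let $\mathcal R(V)$ be the minimax value of $\mathrm{Reg}_n(u)$ in the following game. The learner knows $V$. The adversary chooses a fixed sequence of instances, losses in $[0,1]$, a time $n$ and a comparator $u$, subject to $\sum_{t\le n}1/q_t(u)\le V$.

**Theorem 10.** *Suppose that all weights in $\mathcal F$ are at least $\underline q$ and that $\Lambda\ge2$. Let $c_1$ be as in Theorem 6, with $\kappa=\lceil 1/\underline q\rceil$. For $V\ge\max\{32N^3\underline q^{-4},\,c_1\underline q^{-2}\}$,*
$$2^{-9}\sqrt{\Lambda V}\ \le\ \mathcal R(V)\ \le\ 2\sqrt{c_1V}.$$

Thus $\mathcal R(V)=\sqrt{\Lambda V}$ up to factors polylogarithmic in $N/\underline q$.

### 6.2 Strong stability with a second-order bound

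DWZ (Appendix E.5) also combine strong stability with data-dependent bounds. In the second-order case, the learner receives a predictor $\mu_t\in[0,2]^{\mathcal X}$ before acting. For arbitrary weights, it must guarantee
$$\mathrm{Reg}_\tau(u)\le\mathbb E\Bigg[\sqrt{c_1\sum_{t\le\tau}\frac{\mathsf{upd}_t\,(\ell_{t,A_t}-\mu_{t,A_t})^2}{q_t(A_t)^2}}+\frac{c_2}{\underline q_\tau}\Bigg].\tag{3}$$

**Theorem 11.** *Fix any graph, possibly the complete one. Let $T$ exceed an absolute constant, and assume $N,c_2\le T^{1/12}$. Every algorithm that satisfies (3) with horizon $T$ has $c_1=\Omega(N\log T)$. An algorithm that discards all side observations satisfies (3) with both constants $O(N\log T)$.*

### 6.3 Weights that do not increase the price

Large ladders need weights that favor different actions at different times.

**Proposition 12.** *Let all graphs in $\mathcal F$ have independence number at most $\alpha$.*

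1. *Fix an action $\widehat x$. If every weight vector equals 1 at $\widehat x$ and is constant elsewhere, then $\Lambda\le\alpha+1$.*
2. *If all instances share one weight vector, of ratio $\kappa$, then $\Lambda\le\alpha(2+\log_2\kappa)$.*

The deletion-free reduction of DWZ generates only weights of the first kind, all at least $1/(4T^2)$. On these weights, Theorem 6 gives $c_1=\alpha\cdot\mathrm{polylog}(NT)$ for graphs and $c_1=K\cdot\mathrm{polylog}(NT)$ for policy classes. Restricting the definition to the weights that the reduction uses therefore removes the polynomial loss of Corollary 9.

## 7 Conclusion

The ladder number determines the cost of action-dependent missing feedback, up to logarithmic factors. For weights of ratio $\kappa$, it is the size of the largest acyclic set of depth at most $\kappa$. Strong stability can therefore be exponentially more expensive than ordinary stability, and its second-order version cannot use side observations at all.

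Our bounds leave a factor $\log^4N$ in Theorem 8. Algorithm 1 optimizes over ladders, and we do not claim that it is computationally efficient. We also assume self-loops throughout, which leaves the weakly observable case open.

# Appendices

## A Analysis for the Lower Bound

### A.1 Moving the charge to the comparator (Lemma 4)

**Proof of Lemma 4.** Run the stable algorithm on the losses $\ell_{t,x}+\eta/q_t(x)$. These lie in $[0,2]$ and can be computed from the feedback. Its guarantee reads
$$\mathrm{Reg}_n(u)+\eta\,\mathbb E[W_n]-\eta\sum_{t\le n}\frac1{q_t(u)}\le\mathbb E\big[\sqrt{c_1W_n}\big]+\frac{c_2}{\underline q}.$$
Now use $\sqrt{c_1W_n}\le\eta W_n+c_1/(4\eta)$. ∎

### A.2 The hard environments

Let $J\ge1$ be an integer. An *anchored $J$-ladder* consists of rungs $(G_s,q_s,I_s)_{s\le m}$, with $m\ge1$, and an action $o$. Writing $I_{m+1}=\{o\}$, we require that every $s'\le m+1$ and $j\in I_{s'}$ satisfy (L1) and
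$$8^{J-1}\sum_{s<s'}\frac{\theta_s}{q_s(j)}\le2.\tag{4}$$
Its size is $M=\sum_{s\le m}|I_s|$.

**Lemma 13.** *Take an anchored $J$-ladder of size $M$ whose weight vectors have all entries at least $\underline q$. Let $Z=MJ$ and $0<\varepsilon\le\underline q^2/(2N)$. For every algorithm, there are an oblivious environment with a fixed sequence of the ladder's instances and losses in $[0,1]$, a time $n\le5Z/\varepsilon^2$, an action $u$ and an integer $b\ge1$ such that*
$$\sum_{t\le n}\frac1{q_t(u)}\le\frac{8^bZ}{\varepsilon^2}\qquad\text{and}\qquad\mathrm{Reg}_n(u)\ge\frac{2^{-10}\,8^bZ}{\varepsilon}.$$

**Proof.** *Step 1: construction.* For $i\in I_s$ with $s\le m$, put
$$q_i=q_s(i),\qquad\Delta_i=\frac\varepsilon{q_i}\le\frac14,\qquad n_i=\Big\lceil\frac{Zq_i}{\varepsilon^2}\Big\rceil\le\frac{2Zq_i}{\varepsilon^2}.$$
Let $C_i=\{i\}$ in the ordinary model, and let $C_i$ be the clique of $i$ in $G_s$ in the tied model. In both cases, every action in $C_i$ has weight $q_i$, and $i$ is the only member of $I_s$ that it observes.

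Time is divided into stages $1,\dots,m$, and stage $s$ uses $(G_s,q_s)$. Each $i\in I_s$ has its own $J$ consecutive *windows*, the first of which begins with the stage. Window $b$ has length $n_{i,b}=8^{b-1}n_i$. The stage ends when all of its windows have ended.

In the null environment $\mathbb P_0$, the losses in stage $s$ are as follows.

- For each $i\in I_s$, the actions in $C_i$ share a Bernoulli loss with mean $\frac12+\Delta_i$. These losses are independent across $i$ and across rounds.
- Every other action that observes a member of $I_s$ has loss $1$.
- All remaining actions have loss $\frac12$. By (L1), they include $o$ and all members of later rungs.

The environment $\mathbb P_{i,b}$ is the same, except that $C_i$ has mean $\frac12-\Delta_i$ during window $b$ of $i$.

*Step 2: weights of the comparators.* Stage $s$ lasts at most $\frac{16}7\,8^{J-1}Z\theta_s/\varepsilon^2$ rounds. By (4), for $j\in I_{s'}$ the sum of $1/q_t(j)$ over the stages before $s'$ is at most $5Z/\varepsilon^2$. For $j=o$ this covers the whole game. It also bounds the length of the game, because weights are at most 1.

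For $i\in I_s$, the first $b$ windows of $i$ add at most $3\cdot8^{b-1}Z/\varepsilon^2$. So the sum of $1/q_t(i)$ up to the end of window $b$ is at most $8^bZ/\varepsilon^2$.

*Step 3: the cost of observations.* Let $X_{i,b}$ count the rounds in window $b$ of $i$ in which the learner sees $\ell_{t,i}$. In stage $s$, every action $a$ satisfies
$$\mathbb E_0[\ell_{t,a}]-\frac12\ \ge\ \frac1\varepsilon\sum_{i\in I_s:\,a\to i}\Delta_i^2\,q_s(a).$$
Indeed, both sides equal $\Delta_i$ if $a\in C_i$. For any other observer of $I_s$, the left side is $\frac12$ and the right side is at most $N\varepsilon/\underline q^2\le\frac12$. For the remaining actions both sides vanish.

Hence the regret against $o$ under $\mathbb P_0$, over the whole game, is at least
$$\frac1\varepsilon\sum_{i,b}\Delta_i^2\,\mathbb E_0[X_{i,b}].$$
If that regret is at least $2^{-7}Z/\varepsilon$, the lemma holds with $u=o$ and $b=1$. Otherwise, one of the $Z$ pairs $(i,b)$ satisfies
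$$\Delta_i^2\,\mathbb E_0[X_{i,b}]\le2^{-7}.\tag{5}$$

*Step 4: an untested window.* Fix such a pair, and let $n$ be the last round of the window. For $\Delta\le\frac14$, the Bernoulli relative entropy satisfies
$$\mathrm{kl}\big(\tfrac12+\Delta,\tfrac12-\Delta\big)=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.$$
By the chain rule and (5), the relative entropy of the learner's history up to round $n$ under $\mathbb P_0$, with respect to that under $\mathbb P_{i,b}$, is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $Y_{i,b}$ count the plays of $C_i$ in the window. Then
$$\mathbb E_0[Y_{i,b}]\le\frac{\mathbb E_0[X_{i,b}]}{q_i}\le\frac{2^{-7}q_i}{\varepsilon^2}\le2^{-7}n_{i,b},$$
and so $\mathbb E_{i,b}[Y_{i,b}]\le(\frac14+2^{-7})\,n_{i,b}$.

Consider the regret against $i$ under $\mathbb P_{i,b}$. Earlier stages contribute at least 0, since $i$ has the smallest mean there. The earlier windows of $i$ have total length at most $n_{i,b}/7$ and contribute at least $-\Delta_i$ per round. In window $b$, each play outside $C_i$ contributes at least $\Delta_i$. Therefore
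$$\mathrm{Reg}_n(i)\ge\Delta_in_{i,b}\Big(1-\frac14-\frac1{128}-\frac17\Big)\ge\frac{8^{b-1}Z}{2\varepsilon}.$$
Together with Step 2, this proves the lemma with $u=i$. ∎

### A.3 The lower bound on the constant (Theorem 3)

**Lemma 14.** *Suppose that $\mathcal F$ has an anchored $J$-ladder of size $M$ with weights at least $\underline q$. Every $(c_1,c_2)$-stable algorithm on $\mathcal F$ with horizon $T\ge2^{21}JN(N+c_2)^2\underline q^{-4}$ has $c_1\ge2^{-18}MJ$.*

**Proof.** Put $Z=MJ$, $\varepsilon=\underline q^2/(2^9(N+c_2))$ and $\eta=2^{-12}\varepsilon$. Then $5Z/\varepsilon^2\le T$ and $\varepsilon c_2/\underline q\le2^{-9}$. Apply Lemma 13 to the algorithm of Lemma 4, and multiply (1) by $\varepsilon$:
$$2^{-10}8^bZ\le2^{10}c_1+2^{-9}+2^{-12}8^bZ.$$
Since $b\ge1$ and $Z\ge1$, we get $2^{10}c_1\ge3\cdot2^{-9}Z-2^{-9}\ge2^{-8}Z$. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 6. For the lower bound, assume $\Lambda\ge2$ and take a ladder of size $\Lambda$. Choose $o\in I_m$ with $q_m(o)=\theta_m$ and remove it from $I_m$. Delete the last rung if it is now empty.

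The last rung adds at most 1 to the sum in (4) for $o$. By (L2), we have an anchored 1-ladder of size $\Lambda-1$. Its finitely many weights have a positive minimum, so Lemma 14 applies for all large $T$. ∎

## B Analysis for Ladder-FTRL (Algorithm 1 / Theorem 6)

### B.1 Basic properties

The function $\phi$ is nonnegative, continuous and concave. It is differentiable on $(0,\infty)$, and $-\phi''(x)=x^{-1-\beta}$ on $(0,1)$. We have $\beta\le\frac12$ and $N^\beta\le e$. Treating $x\ge1/N$ and $x<1/N$ separately gives
$$\phi(x)\le\frac2\beta\,x^{1-\beta}\le\lambda\Big(x+\frac1N\Big)\qquad(x\ge0).\tag{6}$$
Thus $\sum_j\phi(p_j)\le2\lambda$. Taking $w=0$ in (2) gives $\Phi_\rho\le2\lambda\Lambda$, so $0\le\Phi\le D$.

The inequalities in Definition 5 are strict, so each set $\{w:\Gamma(w)\ge k\}$ is relatively open. Hence $\Gamma$ is lower semicontinuous, the minimum in (2) is attained, and the set
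$$\mathcal W=\{(w,\gamma):w\in[0,1]^{\mathcal X},\ \Gamma(w)\le\gamma\le\Lambda\}$$
is compact. Each $\Phi_\rho$ is a minimum over $\mathcal W$ of a jointly continuous function, so it is continuous, and $p_t$ exists.

Moreover, $p_t$ has full support. Otherwise, mixing in a fraction $\delta$ of the uniform distribution would gain order $\delta^{1-\beta}$ from a zero coordinate, and by concavity would lose only $O(\delta)$ in the other terms.

We need one fact about graphs.

**Lemma 15.** *Let $y_j>0$ for all $j$, and let $Y_i=\sum_{j\to i}y_j$. Suppose that $S$ has independence number $a$ and that $Y_i\le1$ for all $i\in S$. Then $\sum_{i\in S}y_iY_i^{\beta-1}\le2a/\beta$.*

**Proof.** Write $y(S')=\sum_{i\in S'}y_i$. The Motzkin–Straus theorem (1965) states that an undirected graph on $S'$ with independence number at most $a$ satisfies
$$\sum_{i\in S'}y_i^2+2\sum_{\text{edges }\{i,j\}}y_iy_j\ge\frac{y(S')^2}a.$$
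Apply it to $S_x=\{i\in S:Y_i\le x\}$, with directions ignored. This gives
$$x\,y(S_x)\ge\sum_{i\in S_x}y_iY_i\ge\frac{y(S_x)^2}{2a},$$
so $y(S_x)\le2ax$. Therefore
$$\sum_{i\in S}y_iY_i^{\beta-1}=y(S_1)+(1-\beta)\int_0^1y(S_x)\,x^{\beta-2}\,dx\le2a+\frac{2a(1-\beta)}\beta=\frac{2a}\beta.\qquad∎$$

### B.2 The variance bound

**Lemma 16.** *Let $(G,q)\in\mathcal F$, and let $p$ have full support. For each $\rho\in R$, let $w^\rho$ attain the minimum that defines $\Phi_\rho(p)$. Write $q_j=q(j)$ and*
$$Q_i=\sum_{j\to i}p_jq_j,\qquad B=\sum_j\frac{p_j}{q_j},\qquad h_i=p_i^{-1-\beta}\Big(1+\sum_{\rho\in R:\,\rho p_i\le1}w_i^\rho\,\rho^{1-\beta}\Big).\tag{7}$$
*Then $\sum_i1/(Q_ih_i)\le HB$.*

**Proof.** Let $r_i$ be the largest $\rho\in R$ with $w_i^\rho=1$ and $\rho p_i\le1$. If there is none, let $r_i=1$. Then $r_ip_i\le1$ and $h_i\ge p_i^{-1-\beta}r_i^{1-\beta}$, so
$$\sigma_i:=\frac1{Q_ih_i}\le\frac{p_i(r_ip_i)^\beta}{r_iQ_i}\le\frac{p_i}{r_iQ_i}.\tag{8}$$
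Let $q_{\min}$ and $q_{\max}$ be the extreme entries of $q$. We will use $Q_i\ge p_iq_i$ and $B\ge1/q_{\max}\ge1/(\kappa q_{\min})$.

*Step 1: easy actions.* If $r_i=2^L$, then $\sigma_i\le1/(N\kappa q_i)\le B/N$. If $Q_i\ge q_i/(4r_i)$, then $\sigma_i\le4p_i/q_i$. These two types contribute at most $5B$ in total.

For every other action, $\rho=2r_i$ belongs to $R$ and
$$Q_i<\frac{q_i}{2\rho}.\tag{9}$$
In particular $\rho p_i<\frac12$, so the maximality of $r_i$ gives $w_i^\rho<1$.

Let $\Theta=\{2^{-k}q_{\max}:k\ge0\}\cap[q_{\min},q_{\max}]$. It has at most $\log_2(2\kappa)$ elements. Partition the remaining actions into classes
$$S_{\rho,\theta}=\{i:2r_i=\rho,\ \theta/2<q_i\le\theta\},\qquad\rho\in R,\ \theta\in\Theta.$$
Let $a_{\rho,\theta}$ be the independence number of $S_{\rho,\theta}$ in $G$, with value 0 for an empty class.

*Step 2: the contribution of one class.* Put $y_j=2\rho p_jq_j/\theta$, so that $Y_i=2\rho Q_i/\theta$. For $i\in S_{\rho,\theta}$, inequality (9) gives $Y_i<1$. We also have $\rho p_i\le y_i\le Y_i$ and $r_iQ_i=\theta Y_i/4$. By (8) and Lemma 15,
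$$\sum_{i\in S_{\rho,\theta}}\sigma_i\le\frac4{\rho\theta}\sum_{i\in S_{\rho,\theta}}y_iY_i^{\beta-1}\le\frac{8a_{\rho,\theta}}{\beta\rho\theta}.\tag{10}$$

*Step 3: a class has small independence number.* We claim that
$$a_{\rho,\theta}\le2\rho z_\theta,\qquad\text{where }z_\theta=\begin{cases}\kappa^{-1}+\sum_{j:q_j\le\theta}p_j&\text{if }\mathcal F=\mathcal F_\kappa(\mathcal G),\\[2pt]\theta B&\text{otherwise.}\end{cases}\tag{11}$$
Let $I\subseteq S_{\rho,\theta}$ be nonempty and independent. Choose weights $q'$ and numbers $d_j$ as follows.

- If $\mathcal F=\mathcal F_\kappa(\mathcal G)$, let $(q'_j,d_j)=(1/\kappa,\,1)$ when $q_j\le\theta$, and $(q'_j,d_j)=(1,\,1/\kappa)$ when $q_j>\theta$.
- Otherwise, let $q'=q$ and $d_j=\theta/q_j$.

In both cases $(G,q',I)$ is a rung, and its level $\theta'$ satisfies $\theta'/q_j'\le d_j$ for all $j$. Moreover, $d_j\ge1$ whenever $q_j\le\theta$, and $\sum_jd_jp_j\le z_\theta$.

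Write $w=w^\rho$. Define $w'_j=1$ if $j$ observes a member of $I$, and $w_j'=\min\{1,w_j+d_j\}$ otherwise. Take a ladder that attains $\Gamma(w')$. Each of its members $j$ has $w_j'<1$, so it observes no member of $I$ and satisfies $w'_j=w_j+d_j$. Since $w_i<1$ on $I$, placing $(G,q',I)$ in front of this ladder gives a ladder that is admissible for $w$. Hence
$$\Gamma(w)\ge\Gamma(w')+|I|.$$

By the minimality of $w$ and by (6),
$$2\lambda|I|\le\sum_j(w'_j-w_j)\,\phi(\rho p_j)\le\lambda\Big(1+\rho\sum_j(w'_j-w_j)p_j\Big).$$
As $|I|\ge1$, it follows that $|I|\le\rho\sum_j(w_j'-w_j)p_j$.

We have $w'_j-w_j\le d_j$ unless $j$ observes a member of $I$ and $q_j>\theta$. By (9), these exceptional actions have total probability at most
$$\sum_{i\in I}\frac{Q_i}\theta\le\frac{|I|}{2\rho}.$$
Therefore $|I|\le\rho z_\theta+|I|/2$, which proves (11).

*Step 4: summing over the classes.* The number $a_{\rho,\theta}$ is an integer and is at most $N$. By (11), it vanishes unless $2\rho z_\theta\ge1$. At most $\log_2N+1$ values of $\rho$ satisfy $1\le2\rho z_\theta\le N$, and each has $a_{\rho,\theta}/\rho\le2z_\theta$. The larger values of $\rho$ contribute at most $\sum_{\rho>N/(2z_\theta)}N/\rho\le4z_\theta$. So
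$$\sum_{\rho\in R}\frac{a_{\rho,\theta}}\rho\le2z_\theta(\log_2N+3).$$

Finally, $\sum_{\theta\in\Theta}z_\theta/\theta\le\zeta B$. This is immediate when $z_\theta=\theta B$. In the other case, summing geometric series gives
$$\sum_{\theta\in\Theta}\frac{z_\theta}\theta\le\frac2{\kappa q_{\min}}+\sum_j\frac{2p_j}{q_j}\le4B.$$
By (10), the classes contribute at most $16\beta^{-1}(\log_2N+3)\zeta B$. Adding Step 1 proves the lemma. ∎

### B.3 The regret bound

**Proof of Theorem 6.** Define
$$F_t(p)=\Big\langle p,\sum_{s<t}\widehat\ell_s\Big\rangle+\frac{D-\Phi(p)}{\eta_t},\qquad\mathrm{stab}_t=\max_p\big\{\langle p_t-p,\widehat\ell_t\rangle-F_t(p)+F_t(p_t)\big\}.$$
The sequence $\eta_t$ is nonincreasing and $0\le\Phi\le D$. Hence $\min F_1\ge0$ and $\min F_{t+1}\ge\min_p\{F_t(p)+\langle p,\widehat\ell_t\rangle\}$. Telescoping gives
$$\sum_{t\le\tau}\big(\langle p_t,\widehat\ell_t\rangle-\widehat\ell_{t,u}\big)\le\frac D{\eta_\tau}+\sum_{t\le\tau}\mathrm{stab}_t.\tag{12}$$

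*Step 1: a differentiable minorant.* Let $\Omega$ be the convex hull of $\mathcal W^R$, which is compact. For $\omega=(w^\rho,\gamma^\rho)_{\rho\in R}\in\Omega$, define
$$\Phi^\omega(p)=\sum_j\phi(p_j)+\sum_{\rho\in R}\Big(2\lambda\gamma^\rho+\sum_jw_j^\rho\phi(\rho p_j)\Big).$$
Let $F_t^\omega$ be $F_t$ with $\Phi^\omega$ in place of $\Phi$. Then $F_t=\max_{\omega\in\Omega}F_t^\omega$. The function $F_t^\omega(p)$ is continuous, convex in $p$ and affine in $\omega$.

By the minimax theorem (Sion, 1958), some $\bar\omega\in\Omega$ satisfies $\min_pF_t^{\bar\omega}(p)=F_t(p_t)$. Since $F_t^{\bar\omega}\le F_t$, the point $p_t$ minimizes $F_t^{\bar\omega}$, and $\Phi^{\bar\omega}(p_t)=\Phi(p_t)$. Let $\mathcal D$ be the Bregman divergence of $-\Phi^{\bar\omega}$. First-order optimality gives
$$F_t(p)-F_t(p_t)\ge F_t^{\bar\omega}(p)-F_t^{\bar\omega}(p_t)\ge\frac{\mathcal D(p,p_t)}{\eta_t}.$$

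*Step 2: the stability term.* Define $h_i(\omega)$ by (7) with $p=p_t$. The function $-\Phi^{\bar\omega}$ is separable, and its $i$th component is $h_i(\bar\omega)$-strongly convex on $[0,p_{t,i}]$. Since $\widehat\ell_t\ge0$, a coordinate with $p_i\ge p_{t,i}$ contributes at most 0 to $\langle p_t-p,\widehat\ell_t\rangle-\mathcal D(p,p_t)/\eta_t$. Maximizing a quadratic in each other coordinate gives
$$\mathrm{stab}_t\le\frac{\eta_t}2\sum_i\frac{\widehat\ell_{t,i}^{\,2}}{h_i(\bar\omega)}.$$

Let $\mathbb E_t$ condition on everything determined before $A_t$ is drawn. Then $\mathbb E_t[\widehat\ell_t]=\ell_t$ and $\mathbb E_t[\widehat\ell_{t,i}^{\,2}]\le4/Q_{t,i}$.

Write $\bar\omega$ as a finite convex combination of points of $\mathcal W^R$, with positive coefficients. Because $\bar\omega$ minimizes the affine function $\omega\mapsto\Phi^\omega(p_t)$, so does each of these points. Lemma 16 therefore applies to each of them. Since $\omega\mapsto1/h_i(\omega)$ is convex, its conclusion also holds at $\bar\omega$. Thus
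$$\mathbb E_t[\mathrm{stab}_t]\le2\eta_t\sum_i\frac1{Q_{t,i}\,h_i(\bar\omega)}\le2H\,\mathbb E_t\Big[\frac{\eta_t}{q_t(A_t)}\Big].$$

*Step 3: the learning rate.* Since $W_t\le W_{t-1}+1/\underline q_t$,
$$2H\sum_{t\le\tau}\frac{\eta_t}{q_t(A_t)}\le\sqrt{DH}\sum_{t\le\tau}\frac{W_t-W_{t-1}}{\sqrt{W_t}}\le2\sqrt{DHW_\tau}.$$
Also $D/\eta_\tau\le2\sqrt{DHW_\tau}+2\sqrt{DH}/\underline q_\tau$. The event $\{t\le\tau\}$ is determined before $A_t$ is drawn, so taking expectations in (12) gives
$$\mathrm{Reg}_\tau(u)\le\mathbb E\Big[4\sqrt{DHW_\tau}+\frac{2\sqrt{DH}}{\underline q_\tau}\Big].\qquad∎$$

## C Analysis for the Case Study

**Proof of Theorem 8.** In a ladder of $\mathcal F_\kappa(\mathcal G)$, every term $\theta_s/q_s(j)$ is at least $1/\kappa$. So (L2) forces $m\le\kappa$, and $\Lambda\le\alpha_\kappa$.

Conversely, take a sequence of nonempty sets that attains $\alpha_\kappa$. It has $m\le\min\{\kappa,N\}$ terms. Let $q_s=1/\kappa$ on the actions that observe a member of $I_s$ in $G_s$, and $q_s=1$ elsewhere. These weights respect ties. By (L1), the sum in (L2) equals $(s'-1)/\kappa<1$. Hence $\Lambda=\alpha_\kappa$, and the upper bound follows from Theorem 6.

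For the lower bound, remove one action $o$ from the last set, delete that set if it becomes empty, and then assign weights in the same way. Every sum $\sum_{s<s'}\theta_s/q_s(j)$, including the one for $o$, is at most $\min\{\kappa,N\}/\kappa$. This gives an anchored $J$-ladder with
$$M=\alpha_\kappa-1,\qquad\underline q=\frac1\kappa,\qquad J=1+\Big\lfloor\log_8\frac\kappa{\min\{\kappa,N\}}\Big\rfloor.$$
Lemma 14 completes the proof. ∎

**Proof of Corollary 9.** For the lower bound, use the last construction with $\kappa=\lfloor T^{1/6}\rfloor\ge N$. Then $\alpha_\kappa=\alpha_\infty$ and $J=\Theta(\log T)$. The horizon required by Lemma 14 is at most $2^{23}JT^{11/12}$, which is at most $T$ for large $T$.

For the upper bound, run Algorithm 1 for $\mathcal F_T(\mathcal G)$ until a weight below $1/T$ is announced. From that round on, play arbitrarily. Theorem 6 covers the earlier rounds, since the decision to stop precedes the draw of the action. If $\tau$ includes such a round, the remaining regret is at most $2T\le2/\underline q_\tau$. ∎

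## D Analysis for the Further Consequences

### D.1 Well-observed comparators (Theorem 10)

**Proof of Theorem 10.** For the upper bound, apply Lemma 4 to Algorithm 1 with $\eta=\sqrt{c_1/(4V)}\le\underline q$. The regret is at most $\sqrt{c_1V}+\sqrt{c_1}/\underline q\le2\sqrt{c_1V}$.

For the lower bound, take the anchored 1-ladder from the proof of Theorem 3, so that $Z=\Lambda-1\ge\Lambda/2$. Apply Lemma 13 with $\varepsilon=\sqrt{8Z/V}\le\underline q^2/(2N)$. Since $J=1$, its proof gives $b=1$. The comparator thus has $\sum_t1/q_t(u)\le V$, and the regret is at least $2^{-7}Z/\varepsilon\ge2^{-9}\sqrt{\Lambda V}$. ∎

### D.2 Second-order strong stability (Theorem 11)

**Proof of the lower bound.** Let $\mathcal X=\{1,\dots,N\}$ and $o=N$. Set
$$J=\Big\lfloor\frac{\log_8T}{12}\Big\rfloor,\quad Z=(N-1)J,\quad\underline q=\frac1{2^8\,8^JZ},\quad\frac1\varepsilon=\Big\lceil\frac{2^{10}(1+c_2)}{\underline q}\Big\rceil,\quad\eta=2^{-13}\varepsilon.$$
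For each $i<N$, stage $i$ consists of $J$ windows, of lengths $n_b=8^{b-1}Z/\varepsilon^2$. The total length is $O(N^4J^38^{3J}(1+c_2)^2)=O(T^{3/4}\log^3T)$, which is at most $T$ for large $T$.

In stage $i$, action $i$ has weight 1 and independent Bernoulli losses with mean $\frac12+\varepsilon$. Every other action has weight $\underline q$ and loss $\frac12$. This defines $\mathbb P_0$. Under $\mathbb P_{i,b}$, the mean of $i$ is $\frac12-\varepsilon$ in window $b$ of stage $i$.

Let $v_t(x)=\mathbb I\{x=i\}$ during stage $i$. Give the algorithm the losses $\ell_t+\eta v_t$ and the predictor $\frac12+\eta v_t$. In all of these environments, the summand under the square root in (3) is at most $v_t(A_t)$. The proof of Lemma 4 then gives, for the original losses,
$$\varepsilon\,\mathrm{Reg}_n(u)\le2^{11}c_1+2^{-10}+2^{-13}\varepsilon^2\sum_{t\le n}v_t(u).\tag{13}$$

Define $X_{i,b}$ and $Y_{i,b}$ as in Lemma 13. The regret against $o$ under $\mathbb P_0$ is $\varepsilon\sum_{i,b}\mathbb E_0[Y_{i,b}]$. There are two cases.

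- This regret is at least $2^{-8}Z/\varepsilon$. Take $u=o$, for which $v_t(o)=0$, and $b=1$.
- Otherwise, some pair has $\varepsilon^2\mathbb E_0[Y_{i,b}]\le2^{-8}$. On any graph, $\mathbb E_0[X_{i,b}]\le\mathbb E_0[Y_{i,b}]+\underline q\,n_b$, and $\varepsilon^2\underline q\,n_b\le2^{-8}$. So (5) holds with $\Delta_i=\varepsilon$. Step 4 of Lemma 13 applies with $q_i=1$, and gives regret at least $8^{b-1}Z/(2\varepsilon)$ against $u=i$ under $\mathbb P_{i,b}$.

In both cases, $\varepsilon\,\mathrm{Reg}_n(u)\ge2^{-11}8^bZ$ and $\varepsilon^2\sum_{t\le n}v_t(u)\le8^bZ$. Inequality (13) gives $2^{11}c_1\ge3\cdot2^{-10}Z-2^{-10}$. Hence $c_1\ge2^{-20}Z=\Omega(N\log T)$. ∎

**Proof of the upper bound.** This is the standard log-barrier argument. Run optimistic FTRL with the log-barrier regularizer and the estimates
$$\widehat\ell_{t,x}=\mu_{t,x}+\frac{\mathsf{upd}_t\,\mathbb I\{A_t=x\}\,(\ell_{t,x}-\mu_{t,x})}{p_{t,x}\,q_t(x)}.$$
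Put $D'=N\ln(NT)$, $s_t=\sum_xp_{t,x}^2(\widehat\ell_{t,x}-\mu_{t,x})^2$ and $S_t=\sum_{r\le t}s_r$. Then $s_t$ is exactly the summand in (3).

We use the following bound (DWZ, Appendix A). If $\eta_t$ is nonincreasing and $\eta_tp_{t,x}|\widehat\ell_{t,x}-\mu_{t,x}|\le\frac14$ for all $t$ and $x$, then
$$\mathrm{Reg}_\tau(u)\le\mathbb E\Big[\frac{D'}{\eta_\tau}+2\sum_{t\le\tau}\eta_ts_t\Big]+2.$$
Take $\eta_t=\sqrt{D'/(S_{t-1}+64D'/\underline q_t^2)}$. Then $\eta_t\le\underline q_t/8$, so the condition holds. Also $s_t\le4/\underline q_t^2$, so $\eta_t\le\sqrt{D'/S_t}$. The regret is therefore at most $\mathbb E[5\sqrt{D'S_\tau}+8D'/\underline q_\tau]+2$. ∎

### D.3 Restricted weights (Proposition 12)

**Proof of Proposition 12.** In the first case, every $j\ne\widehat x$ has the smallest weight in every instance, so $\theta_1/q_1(j)\ge1$. By (L2), only $\widehat x$ can appear after the first rung.

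In the second case, (L2) gives $\theta_{s'}\ge q(j)>\sum_{s<s'}\theta_s$ for $j\in I_{s'}$. The partial sums of the levels therefore at least double with each rung. For $m\ge2$ this gives $\kappa\theta_1\ge\theta_m>2^{m-2}\theta_1$, so $m\le2+\log_2\kappa$. Each rung has at most $\alpha$ members. ∎
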